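# The index bound for second-order optimality conditions with a single multiplier is asymptotically sharp

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the gradients of the constraints binding at a local minimizer of a $C^2$ problem have rank defect $d$. Then some Fritz John multiplier yields a Hessian of the Lagrangian with at most $d$ negative eigenvalues on the null space of these gradients. This classical bound takes the place of copositivity when no second-order constraint qualification is available. We prove that it is asymptotically sharp. For every $d$ we construct a quadratic problem over $d+1$ ellipsoids, with a Slater point and with quadratic growth at its unique global minimizer, in which every multiplier yields at least $d-2\sqrt d$ negative eigenvalues. An index of $(1-o(1))d$ is attained whenever $d\to\infty$ and $d$ is of smaller order than the number of variables. The same construction gives the first-order asymptotics of the best extension of Yuan's lemma to many matrices, and of the index that forces a system of real quadratic forms to have a common zero. The true order of the lower-order term remains open.

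**Key words:** Second-order optimality conditions, copositivity, Morse index, degenerate constraints, all-quadratic problem, Yuan's lemma

## 1 Second-order local optimality conditions with a single multiplier

### 1.1 Multipliers and their index

Consider the problem

$$
\min\{f(x): g_i(x)\le 0 \ \ (1\le i\le m),\quad h_i(x)=0\ \ (1\le i\le r)\},\tag{1}
$$

where all functions are twice continuously differentiable on $\mathbb R^n$. Its Lagrangian in Fritz John form is

$$
L(x;u)=u_0f(x)+\sum_{i=1}^m u_ig_i(x)+\sum_{i=1}^r u_{m+i}h_i(x).
$$

The *index* $\operatorname{ind}q$ of a real quadratic form $q$ is its number of negative eigenvalues, counted with multiplicity. Equivalently, it is the largest dimension of a subspace on which $q$ is negative-definite.

**Definition 1.1** Let $\bar x$ be feasible for (1), and put $I=\{i:g_i(\bar x)=0\}$. The *binding gradients* are $\nabla g_i(\bar x)$, $i\in I$, and all $\nabla h_i(\bar x)$.

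(a) $S(\bar x)$ is the subspace orthogonal to all binding gradients.

(b) The *defect* at $\bar x$ is $|I|+r$ minus the rank of the binding gradients.

(c) A *Fritz John multiplier* is a vector $u\ne0$ with $u_0,\dots,u_m\ge0$, with $u_ig_i(\bar x)=0$ for $1\le i\le m$, and with $\nabla_xL(\bar x;u)=0$. It is a *KKT multiplier* if $u_0=1$.

(d) The *index of $u$* is the index of $D_x^2L(\bar x;u)$ restricted to $S(\bar x)$.

The defect vanishes exactly when the binding gradients are linearly independent. Under the Mangasarian/Fromovitz constraint qualification (MFCQ), every Fritz John multiplier is a positive multiple of a KKT multiplier.

Bomze [7] studies copositivity of $D_x^2L(\bar x;u)$, that is, nonnegativity of its quadratic form, on the cone

$$
\Gamma_0(\bar x)=\{v: v^\top\nabla f(\bar x)=0,\ \ v^\top\nabla h_i(\bar x)=0\text{ for all }i,\ \ v^\top\nabla g_i(\bar x)\le0\text{ for }i\in I\}.
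$$

He shows that copositivity is necessary for local optimality of a KKT point if his reflected Abadie constraint qualification holds for the subproblem associated with $u$. At a KKT point, $S(\bar x)$ is the largest subspace contained in $\Gamma_0(\bar x)$, so copositivity forces index zero. We ask how far this conclusion can fail when the qualification is dropped, even if the multiplier is chosen as well as possible.

### 1.2 The classical index bound

The following estimate is known; see Arutyunov [4, 5], whose penalty argument we reproduce. The corresponding estimate in geometric control is treated in [2, Section 20.2].

**Theorem 1.1** *At a local minimizer of (1) with defect $d$, some Fritz John multiplier has index at most $d$.*

**Proof.** Take a closed ball around the minimizer $\bar x$ on which $\bar x$ is optimal and all nonbinding inequalities hold. Let $x_k$ minimize the $C^2$ function

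$$
f(x)+k\sum_{i\in I}\max\{g_i(x),0\}^4+k\sum_{i=1}^r h_i(x)^2+\|x-\bar x\|^4
$$

over this ball. Every cluster point $x$ of $(x_k)$ is feasible and satisfies $f(x)+\|x-\bar x\|^4\le f(\bar x)$. Hence $x_k\to\bar x$, and $x_k$ is an interior point of the ball for large $k$.

Define $u^k$ by $u_0^k=1$, $u_i^k=4k\max\{g_i(x_k),0\}^3$ for $1\le i\le m$, and $u_{m+i}^k=2kh_i(x_k)$. Let $V_k$ be the subspace orthogonal to $\nabla g_i(x_k)$, $i\in I$, and to all $\nabla h_i(x_k)$. The unconstrained optimality conditions give $\nabla_xL(x_k;u^k)\to0$ and

$$
v^\top D_x^2L(x_k;u^k)v\ge-12\|x_k-\bar x\|^2\|v\|^2\qquad\text{for all }v\in V_k .
$$

Along a subsequence, $u^k/\|u^k\|$ tends to a Fritz John multiplier $u$, and $V_k$ tends to a subspace $V\subseteq S(\bar x)$. The Hessian $D^2_xL(\bar x;u)$ is positive-semidefinite on $V$, and $\dim V\ge n-|I|-r=\dim S(\bar x)-d$. □

For small defect one can do better. The model case is a family of $d+1$ quadratic forms with nonnegative pointwise maximum. Yuan [14] obtains a convex combination of index zero for $d=1$, and Chen and Yuan [9] obtain one of index at most one for $d=2$. Under MFCQ, further hypotheses on the multiplier set or on the rank of nearby gradients also give a multiplier of index zero [6, 12, 13].

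MFCQ alone does not suffice, by examples of Arutyunov [4] and Anitescu [3]. Larger indices arise from the four quadratic Hopf maps $\mathbb R^{2j}\to\mathbb R^{j+1}$, $j\in\{1,2,4,8\}$, which give index $j$ at defect $j+1$; see [1] for the topology of systems of quadratic forms. Direct sums of these examples reach at most $8d/9$. This leaves room for an improvement of Theorem 1.1 by a constant factor, and we know of no earlier construction that excludes it.

### 1.3 The bound is asymptotically sharp

**Theorem 1.2** *Let the positive integers $d,N$ and the real number $j$ satisfy one of the following conditions:*

*(a) $d=s-1+\beta\binom s2$ with an integer $s\ge2$ and $\beta\in\{1,2,4\}$, $\ N\ge\beta s\binom{s+1}2$, and $j=d-s+1$;*

*(b) $N\ge32d^{3/2}$ and $j=d-\min\{2\sqrt d,\ \sqrt{d/2}+5d^{1/4}\}$;*

*(c) $N\ge520d$ and $j=d-3\sqrt d-100d^2/N$.*

*Then there is a problem (1) in $N+1$ variables, with a quadratic objective, $d+1$ strictly convex quadratic inequality constraints and no equality constraints, such that:*

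1. *Slater's condition holds, and $f(x)\ge f(0)+\rho\|x\|^2$ on the whole feasible set for some $\rho>0$;*
2. *the origin is feasible, satisfies MFCQ and has defect $d$, and $\Gamma_0(0)=S(0)$;*
3. *every Fritz John multiplier at the origin has index at least $j$.*

Let $\iota(d)$ be the largest value that the smallest multiplier index can take, over all local minimizers of defect $d$ in all dimensions. Theorems 1.1 and 1.2 give

$$
d-2\sqrt d\ \le\ \iota(d)\ \le\ d,\qquad\text{so}\qquad \lim_{d\to\infty}\frac{\iota(d)}d=1 .
$$

These bounds remain valid if one admits only all-quadratic problems with convex constraints, a Slater point and quadratic growth. By (c), the ratio $1$ is reached as soon as $d\to\infty$ and $N/d\to\infty$.

Section 2 constructs the required quadratic forms, and Section 3 deduces Theorem 1.2.

## 2 Quadratic forms all of whose combinations have large index

**Definition 2.1** Quadratic forms $q_0,\dots,q_d$ on $\mathbb R^N$ form a *system of type $(d,j)$* if

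(P1) $q_0(x)>0$ whenever $x\ne0$ and $q_1(x)=\dots=q_d(x)=0$;

(P2) $\operatorname{ind}\big(tq_0+\sum_{i=1}^dy_iq_i\big)\ge j$ for all $(t,y)\in\mathbb R^{1+d}\setminus\{0\}$.

**Theorem 2.1** *In each of the cases (a), (b), (c) of Theorem 1.2, there is a system of type $(d,j)$ on $\mathbb R^N$.*

Both properties persist if we append variables and add their squares to $q_0$. So it suffices to find a system in at most $N$ variables.

### 2.1 The basic construction

The constraints will say that the rows of a matrix are orthogonal and of equal length. The objective will be a weighted sum of the squared lengths of its columns. Such sums are familiar from Ky Fan's principle [11] and Brockett's function [8], and Lemma 2.1(a) below is a standard inequality of that kind.

The decisive choice is to take the weights *equally spaced*. The index of the Lagrangian is then bounded below, up to rounding, by an affine function of the trace of the matrix multiplier, and this trace is zero.

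Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or the quaternions, of real dimension $\beta=1,2,4$, respectively. Scalars act on $\mathbb F^s$ from the right. In all three cases the Gram/Schmidt process is available. Also, every Hermitian matrix can be written as $Y=\sum_k\mu_ke_ke_k^*$ with real $\mu_k$ and an orthonormal basis $e_1,\dots,e_s$; see [15] for the quaternions. Then $\operatorname{trace}Y=\sum_k\mu_k$, and the Frobenius norm satisfies $\|Y\|^2=\sum_k\mu_k^2$.

Let $\mathcal H_s$ be the real vector space of Hermitian $s\times s$ matrices of trace zero. Its dimension is $s-1+\beta\binom s2$.

Fix $\ell\ge s\ge2$. For $X=[x_1,\dots,x_\ell]\in\mathbb F^{s\times\ell}$ and $Y\in\mathcal H_s$, define

$$
q_0(X)=\sum_{i=1}^{\ell}w_i\|x_i\|^2,\qquad w_i=i-\frac{s+1}2+\frac1{2s},\qquad
q_Y(X)=\sum_{i=1}^{\ell}x_i^*Yx_i .\tag{2}
$$

These are real quadratic forms in $\beta s\ell$ real variables, and $q_Y$ depends linearly on $Y$.

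**Lemma 2.1**

*(a) For every $X$ there is a $Y\in\mathcal H_s$ with $\|Y\|\le\frac12s^{3/2}$ and*

$$q_0(X)+q_Y(X)\ge\frac{\|X\|^2}{2s}.$$

*(b) For every $Y\in\mathcal H_s$,*

$$\operatorname{ind}(q_0+q_Y)\ge\beta\min\Big\{\ell,\binom s2\Big\}.$$

*(c) For every $Y\in\mathcal H_s$,*

$$\operatorname{ind}(q_0+q_Y)\ge\beta\Big[\binom s2-\frac12-\frac{\|Y\|^2}{2\ell}\Big].$$

*(d) If $t\le0$, $Y\in\mathcal H_s$ and $(t,Y)\ne(0,0)$, then*

$$\operatorname{ind}(tq_0+q_Y)\ge\beta(\ell-s+1).$$

**Proof.** For $Y=\sum_k\mu_ke_ke_k^*$ we have

$$
tq_0(X)+q_Y(X)=\sum_{k=1}^s\sum_{i=1}^{\ell}(tw_i+\mu_k)\,|e_k^*x_i|^2 .\tag{3}
$$

The map $X\mapsto(e_k^*x_i)_{k,i}$ is a real-linear isometry of $\mathbb F^{s\times\ell}$. So the index of (3) is $\beta$ times the number of pairs $(k,i)$ with $tw_i+\mu_k<0$.

(a) Choose an orthonormal basis such that $x_i$ lies in the span of $e_1,\dots,e_i$ for every $i\le s$. This is possible even if the columns are linearly dependent. Put $\mu_k=\frac{s+1}2-k$. These numbers sum to zero and satisfy $|\mu_k|\le s/2$, so $Y\in\mathcal H_s$ and $\|Y\|\le\frac12s^{3/2}$.

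In (3), all terms with $k>i$ vanish. For $t=1$, each remaining coefficient is

$$w_i+\mu_k=i-k+\frac1{2s}\ge\frac1{2s}.$$

(b) Now let $Y\in\mathcal H_s$ be arbitrary, and put

$$
b_k=\frac{s-1}2-\frac1{2s}-\mu_k .
$$

Then $w_i+\mu_k<0$ if and only if $i-1<b_k$. The number $n_k$ of such $i\in\{1,\dots,\ell\}$ therefore satisfies

$$
n_k\ge\min\{\ell,b_k\}.\tag{4}
$$

Since $Y$ has trace zero,

$$
\sum_{k=1}^sb_k=\binom s2-\frac12 .\tag{5}
$$

If some $b_k\ge\ell$, then $\sum_kn_k\ge\ell$. Otherwise (4) and (5) give $\sum_kn_k\ge\binom s2-\frac12$. As the left side is an integer, it is at least $\binom s2$.

(c) From $\ell\ge s$ and $(|\mu_k|-\ell)^2\ge0$ we obtain

$$
b_k-\ell\le|\mu_k|-\frac\ell2\le\frac{\mu_k^2}{2\ell}.
$$

Thus (4) yields $n_k\ge b_k-\mu_k^2/(2\ell)$. Sum over $k$ and use (5).

(d) The smallest eigenvalue $\mu$ of $Y$ is nonpositive, and it is negative unless $Y=0$. Moreover $w_i>0$ for $i\ge s$. Hence $tw_i+\mu<0$ for $s\le i\le\ell$. □

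**Proof of Theorem 2.1, case (a).** Take $\ell=\binom{s+1}2$ and a basis $Y_1,\dots,Y_d$ of $\mathcal H_s$, and put $q_i=q_{Y_i}$. If all $q_i(X)$, $i\ge1$, vanish, then $q_Y(X)=0$ for every $Y\in\mathcal H_s$. So (P1) follows from Lemma 2.1(a).

For (P2), apply Lemma 2.1(b) after dividing by $t$ if $t>0$, and Lemma 2.1(d) if $t\le0$. In both cases the index is at least $\beta\binom s2=d-s+1$. □

**Remark 2.1** For $s=2$, the map sending a column $x$ to the traceless part of $xx^*$ is the Hopf map of $\mathbb F$. The construction thus extends the first three Hopf examples to arbitrary $s$.

### 2.2 Arbitrary defect

**Proof of Theorem 2.1, case (b).** We combine two kinds of blocks.

- For an integer $c\ge1$, take the quaternionic forms (2) with $s=c+1$ and $\ell=2d$. This block has $c(2c+3)$ constraint forms. We use it only if $c(2c+3)\le d$, which implies $s\le d$ and $\ell\ge\binom s2$. Combinations with $t>0$ have index at least $2c(c+1)$, so we say that the block *loses* $c$.
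- On $\mathbb R^d\times\mathbb R^d$, take the objective $\|v\|^2+\|w\|^2$ and the single constraint form $\|v\|^2-\|w\|^2$. We count no negative eigenvalues for $t>0$, so this block loses $1$.

Each block satisfies (P1). In each block, every nontrivial combination with $t\le0$ has index at least $d$. For the first kind this follows from Lemma 2.1(d). For the second it holds because $t-|y|<0$.

Choose the blocks greedily. If $d\le4$, use $d$ blocks of the second kind. Otherwise write

$$
d=c(2c+3)+d',\qquad 0\le d'\le4c+4,
$$

with $c\ge1$ maximal. Use the corresponding quaternionic block, and continue with $d'$ constraints still to be supplied. The parameter $\ell=2d$ and the size of the blocks of the second kind always refer to the original $d$.

Place the blocks on disjoint sets of variables, add their objectives, and collect their $d$ constraint forms. The total loss $\delta(d)$ satisfies $\delta(d)=d$ for $d\le4$ and $\delta(d)=c+\delta(d')$ otherwise.

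The resulting system satisfies (P1). For $t>0$ the indices of the blocks add up to at least $d-\delta(d)$. For $t\le0$, some block receives a nontrivial combination, and the index is at least $d$. So the system has type $(d,d-\delta(d))$.

We show $\delta(d)\le2\sqrt d$ by induction. This is clear for $d\le4$. Otherwise $\sqrt{d'}\le2\sqrt{c+1}\le c+2$, and hence

$$
\delta(d)^2\le\big(c+2\sqrt{d'}\big)^2\le5c^2+8c+4d'\le4d .
$$

Next, for $d\ge5$ we have $c\le\sqrt{d/2}$ and $d'\le8c$, so

$$
\delta(d)\le c+2\sqrt{8c}\le\sqrt{d/2}+5d^{1/4}.
$$

The final bound also holds for $d\le4$.

Finally, a quaternionic block has $8d(c+1)\le16dc$ variables, and a block of the second kind has $2d$. The total is at most $16d\,\delta(d)\le32d^{3/2}$. □

### 2.3 Fewer variables

Many columns were needed above only to deal with large multipliers. We now treat those by a separate block whose size is linear in $d$.

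**Lemma 2.2** *There is a linear map $y\mapsto B(y)$ from $\mathbb R^d$ to the real $256d\times d$ matrices such that, for every $y$, all $d$ singular values of $B(y)$ lie in $[\frac15\|y\|,\|y\|]$.*

**Proof.** This is a standard net argument. We use the following result [10, Theorem II.13]. If an $a\times b$ matrix, $a\ge b$, has independent standard normal entries, then with probability at least $1-2e^{-\tau^2/2}$ all its singular values lie within $\sqrt b+\tau$ of $\sqrt a$.

Let $G_1,\dots,G_d$ be independent matrices of this kind, of size $256d\times d$, and put $G(y)=\sum_iy_iG_i$. For a unit vector $y$, the entries of $G(y)$ are again independent and standard normal.

Take $\tau=3\sqrt d$ and a $\frac14$-net of the unit sphere with at most $9^d$ points. Since $2\cdot9^de^{-9d/2}<1$, there is a realization for which all singular values of $G(y)$ lie in $[12\sqrt d,20\sqrt d]$ at every net point.

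Let $M$ be the maximum operator norm of $G(y)$ over the unit sphere. Then $M\le20\sqrt d+M/4$, so $M\le\frac{80}3\sqrt d$. At every unit vector, the smallest singular value is at least $12\sqrt d-M/4\ge\frac{16}3\sqrt d$. Set $B=3G/(80\sqrt d)$. □

**Proof of Theorem 2.1, case (c).** For $d=1$ we have $j<0$, and $q_0=\|x\|^2$, $q_1=0$ will do. So let $d\ge2$.

Take $\mathbb F=\mathbb R$ and the largest $s$ with $\binom{s+1}2-1\le d$. Then

$$
2\le s\le d,\qquad s^2\le2d,\qquad \binom s2\ge d-2s+1 .\tag{6}
$$

Put $\ell=\lfloor(N-257d)/s\rfloor$. Since $N\ge520d$,

$$
\ell\ge\frac{N-258d}s\ge\frac N{2s}\ge s .\tag{7}
$$

Identify $\mathbb R^d$ isometrically with $\mathcal H_s\times\mathbb R^{d-\dim\mathcal H_s}$, and write $y=(Y,y')$. In the variables $X\in\mathbb R^{s\times\ell}$, $v\in\mathbb R^{256d}$ and $w\in\mathbb R^d$, define $\tilde q_0,\dots,\tilde q_d$ by

$$
\tilde q_0=q_0(X)+s^{3/2}\big(\|v\|^2+\|w\|^2\big),\qquad
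\sum_{i=1}^dy_i\tilde q_i=q_Y(X)+2v^\top B(y)w .
$$

There are $s\ell+257d\le N$ variables.

To prove (P1), fix $(X,v,w)$, choose $Y$ by Lemma 2.1(a), and put $y=(Y,0)$. Then

$$
\tilde q_0+\sum_iy_i\tilde q_i\ge\frac{\|X\|^2}{2s}+\frac{s^{3/2}}2\big(\|v\|^2+\|w\|^2\big).
$$

So $\tilde q_0$ is positive at every nontrivial common zero of $\tilde q_1,\dots,\tilde q_d$.

To prove (P2), consider $t\tilde q_0+\sum_iy_i\tilde q_i$ with $(t,y)\ne0$. There are three cases.

- If $t<0$, the form is negative-definite on the subspace $X=0$, $w=0$, of dimension $256d$.
- Suppose $t\ge0$ and $\|y\|>5ts^{3/2}$. Each singular value $\sigma$ of $B(y)$ gives the eigenvalue $ts^{3/2}-\sigma$ of the $(v,w)$ block. These $d$ eigenvalues are negative by Lemma 2.2.
- Otherwise $t>0$. Scale to $t=1$, so that $\|Y\|^2\le25s^3$. By Lemma 2.1(c), (6) and (7), the $X$ block has index at least

$$
\binom s2-\frac12-\frac{25s^3}{2\ell}\ \ge\ d-2s-\frac{25s^4}N\ \ge\ d-3\sqrt d-\frac{100d^2}N .
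$$

This proves (P2) and completes the proof of Theorem 2.1. □

## 3 Application: all-quadratic problems

### 3.1 Minimization over an intersection of ellipsoids

**Lemma 3.1** *Suppose that a system of type $(d,j)$ exists on $\mathbb R^N$. Then there are quadratic forms $a_1,\dots,a_{d+1}$ on $\mathbb R^N$ and a number $\gamma>0$ such that $\max_ia_i(x)\ge\gamma\|x\|^2$ for all $x$, while every convex combination of the $a_i$ has index at least $j$.*

**Proof.** For $R>0$ put

$$
a_i=q_0+Rq_i\quad(1\le i\le d),\qquad a_{d+1}=q_0-R\sum_{i=1}^dq_i .
$$

In a convex combination the coefficient of $q_0$ is one, so (P2) gives the index bound.

Further, $\max_ia_i=q_0+R\psi$, where $\psi=\max\{q_1,\dots,q_d,-\sum_{i=1}^dq_i\}$. The function $\psi$ is nonnegative and vanishes only at common zeros of $q_1,\dots,q_d$. By (P1), it is positive on the compact set $\{x:\|x\|=1,\ q_0(x)\le0\}$. For large $R$, the function $q_0+R\psi$ is therefore positive on the whole unit sphere. Let $\gamma$ be its minimum there. □

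**Proof of Theorem 1.2.** Take the forms provided by Theorem 2.1 and Lemma 3.1. Choose $\kappa>0$ so large that all $a_i(x)+\kappa\|x\|^2$ are positive-definite. In the variables $(x,z)\in\mathbb R^N\times\mathbb R$, consider

$$
\begin{aligned}
\text{minimize}\quad& f(x,z)=2z-\kappa\|x\|^2\\
\text{subject to}\quad& g_i(x,z)=a_i(x)+\kappa\|x\|^2+z^2-2z\le0,\qquad 1\le i\le d+1 .
\end{aligned}\tag{8}
$$

Each constraint describes an ellipsoid with center $(0,1)$, and this center is a Slater point. Every feasible point satisfies

$$
f(x,z)\ge\max_i\,[f+g_i](x,z)=\max_ia_i(x)+z^2\ge\gamma\|x\|^2+z^2 .\tag{9}
$$

This proves assertion 1.

All constraints bind at the origin, with common gradient $(0,-2)$, and $\nabla f(0,0)=(0,2)$. So MFCQ holds, the defect is $d$, and

$$\Gamma_0(0)=S(0)=\mathbb R^N\times\{0\}.$$

This proves assertion 2.

Stationarity of the Lagrangian reads $u_0=\sum_{i\ge1}u_i$. Hence every Fritz John multiplier can be scaled so that $u_0=\sum_{i\ge1}u_i=1$. The restriction of the Lagrangian to $S(0)$ is then $\sum_{i\ge1}u_ia_i(x)$, which has index at least $j$. This proves assertion 3. □

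**Remark 3.1** The examples do not depend on exact symmetry. Replace the functions in (8) by $C^2$ functions with the same values and gradients at the origin, and with sufficiently close Hessians there.

Taylor expansion in (9) shows that the origin remains a local minimizer with quadratic growth. The normalized multipliers still form the same compact simplex. On it, the $\lceil j\rceil$-th smallest eigenvalue of the restricted Hessian is uniformly negative if $j>0$, and it remains so under small perturbations. Thus assertions 2 and 3 persist.

### 3.2 Equality constraints

The same forms show that Theorem 1.1 is asymptotically sharp for abnormal problems with equality constraints only.

**Corollary 3.1** *In each case of Theorem 1.2, there is a problem*

$$\min\{q_0(x):q_1(x)=\dots=q_d(x)=0\}$$

*with quadratic forms on $\mathbb R^N$ whose unique global minimizer is the origin, and for which every Fritz John multiplier at the origin has index at least $j$.*

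**Proof.** Use Theorem 2.1. By (P1), the origin is the unique global minimizer. All gradients vanish there, so the defect is $d$ and $S(0)=\mathbb R^N$. Property (P2) is the assertion on the multipliers. □

## 4 Yuan's lemma, SDPs and common zeros

### 4.1 The best extension of Yuan's lemma

Let $\nu(m)$ be the smallest integer with the following property. In every dimension, any $m$ symmetric matrices with $\max_ix^\top A_ix\ge0$ for all $x$ have a convex combination with at most $\nu(m)$ negative eigenvalues. The results of [14] and [9] say that $\nu(2)=0$ and $\nu(3)\le1$.

**Corollary 4.1** *For all $m\ge2$,*

$$m-1-2\sqrt{m-1}\le\nu(m)\le m-1 .$$

**Proof.** For the upper bound, apply Theorem 1.1 at the origin of the problem $\min\{z:x^\top A_ix-z\le0,\ 1\le i\le m\}$, which has defect $m-1$. For the lower bound, combine Lemma 3.1 with case (b) of Theorem 2.1. □

**Remark 4.1** This has a reading in terms of semidefinite programs (SDPs). Let $A_1,\dots,A_{d+1}$ be the matrices of Lemma 3.1, and let $V$ be any subspace of codimension less than $j$. No convex combination of the $A_i$ is positive-semidefinite on $V$.

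By the minimax theorem, there is a positive-semidefinite matrix $Z$ with range in $V$ such that $\operatorname{trace}(A_iZ)<0$ for all $i$. Yet no vector satisfies $x^\top A_ix<0$ for all $i$. So the SDP relaxation of this infeasible system remains feasible after any collection of fewer than $j$ homogeneous linear equations has been imposed. By Corollary 4.1, $d$ suitably chosen equations always suffice to make such a relaxation infeasible.

### 4.2 Common zeros of quadratic forms

A classical criterion says that $k$ real quadratic forms have a nontrivial common zero if each of their nontrivial linear combinations has index at least $k$ [2, Section 20.2]. It underlies the second-order open mapping theorem. Its hypothesis can be weakened by at most a lower-order term.

**Corollary 4.2**

*(a) For every $k\ge2$ there are $k$ real quadratic forms without a nontrivial common zero, each nontrivial linear combination of which has at least $k-1-2\sqrt{k-1}$ negative eigenvalues.*

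*(b) For every square $k=s^2\ge4$ there are $k$ complex Hermitian forms without a nontrivial common zero, each nontrivial real combination of which has at least $(k-\sqrt k)/2$ negative eigenvalues.*

**Proof.** A system of type $(d,j)$ consists of $d+1$ forms which, by (P1), have no nontrivial common zero. Assertion (a) is therefore case (b) of Theorem 2.1 with $d=k-1$.

For (b), take the forms constructed in case (a) of Theorem 2.1 with $\mathbb F=\mathbb C$. They are Hermitian, there are $s^2$ of them, and the complex index of a combination is half its real index. □

Assertion (b) is asymptotically optimal as well: applied to the underlying real forms, the classical criterion gives a common zero as soon as all complex indices are at least $k/2$.

**Remark 4.2** We have determined $\iota(d)$ and $\nu(m)$ to first order only. Theorem 1.2 gives

$$d-\iota(d)\le\big(1/\sqrt2+o(1)\big)\sqrt d .$$

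We do not know whether $\sqrt d$ is the true order of this difference, or even whether the difference is unbounded.
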